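# Oracle Efficiency of Doubly Robust Quadratic Inference Functions in Cluster Randomized Trials with Any Number of Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly robust quadratic inference function (DR-QIF) estimator of Yu (2026) is at least as efficient as doubly robust generalized estimating equations (DR-GEE) with working independence. However, this guarantee assumes bounded cluster size and two correct nuisance models, and it allows an arbitrarily large loss relative to an oracle that knows the within-cluster covariance. We propose an adaptive DR-QIF estimator with two learned basis matrices. It has a closed form, and it is asymptotically at least as efficient as both earlier estimators when either nuisance model is correct.

Suppose that $N$ clusters are followed for $T$ periods and that the covariance is stationary with condition number at most $\kappa$. If $\log\kappa=o(N\log N)$, the estimator is asymptotically at least as precise as the oracle applied to $(1-o(1))T$ periods. No restriction on $T$ and no smoothness of the spectrum is needed. We also prove that no estimator meets this benchmark uniformly unless $\min\{T,\log\kappa/\log N\}=o(N)$, and that the vanishing loss of periods cannot be removed in general. For a class that includes the usual exchangeable, AR(1) and fractional models, the full oracle variance is attained.

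## 1 Introduction

Longitudinal cluster randomized trials (CRTs) assign treatment to groups and then measure each group repeatedly. The precision of the estimated effect depends on how the correlated measurements are weighted. Generalized estimating equations (Liang and Zeger, 1986) take the weights from a working correlation. Quadratic inference functions (Qu, Lindsay and Li, 2000) combine several estimating equations, one for each basis matrix, by the generalized method of moments (Hansen, 1982).

Yu (2026) applied QIF to doubly robust pseudo-outcomes (Robins, Rotnitzky and Zhao, 1994; Bang and Robins, 2005). Theorem 4 of that paper shows that DR-QIF is no less efficient than working-independence DR-GEE when the basis is fixed, cluster sizes are bounded, and both nuisance models are correct. Lyu and Wang (2026) prove a related ordering for stepped-wedge trials with a fixed number of periods and bases. Young and Shah (2024) allow growing groups and attain the smallest variance within a specified class of weights. Unrestricted covariance estimation loses precision unless $T$ is small relative to $N$, while a misspecified parametric covariance can do worse than no weighting; see Chaudhuri (2026).

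Stationarity is a natural intermediate assumption, because it contains the usual serial working correlations. Adaptation to an unknown spectral density has been established under regularity conditions on that density (Hidalgo and Robinson, 2002; Tian and Yao, 2020). For arbitrary Toeplitz covariances, Eldar et al. (2020) obtain $\|\hat\Sigma-\Sigma\|\le\varepsilon\|\Sigma\|$ from order $\varepsilon^{-2}\log T\log(T/\varepsilon)$ replicates. Inserted into generalized least squares, this bound guarantees the oracle variance when $\varepsilon=o(1/\kappa)$, which requires $N\gg\kappa^2\log^2T$. A cluster random intercept alone makes $\kappa$ proportional to $T$.

In this paper, we replace working independence by the true covariance as the standard of comparison, and we determine how many clusters the comparison requires. Theorem 3 shows that $N\gg\log\kappa/\log N$ suffices for every $T$, with only one correct nuisance model, if the oracle gives up a vanishing fraction of the periods. Theorem 5 and Corollary 6 give matching lower bounds over all estimators.

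Several ingredients are classical. Data-dependent QIF bases appear in Qu and Lindsay (2003), and the correction for estimated nuisance parameters is standard (Newey and McFadden, 1994). Our main basis vector combines the minimum variance filter of Capon (1969), window averaging as in Shan and Kailath (1985), and an iterated moving average (Zurbenko, 1986). To our knowledge, the guarantee free of $T$ and the matching threshold are new.

## 2 Data Structure, Causal Estimand, and Identification

### 2.1 Data Structure

We observe $N$ independent and identically distributed clusters $(X_i,A_i,Y_i)$, with baseline covariates $X_i$, treatment $A_i\in\{0,1\}$ and outcomes $Y_i=(Y_{i0},\dots,Y_{i,T-1})^\top$. In a longitudinal trial, $Y_{it}$ is the mean outcome in period $t$, so the number of individuals per cluster is unrestricted. Both $T$ and the law of a cluster may depend on $N$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $\|w\|_\Sigma^2=w^\top\Sigma w$. A vector $w$ is identified with the polynomial $w(z)=\sum_t w_tz^t$, so that $\mathbf 1^\top w=w(1)$.

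### 2.2 Causal Estimand and Identification Assumptions

**Assumption 1 (Identification).** There is no interference between clusters, $Y=Y(A)$, and $(Y(0),Y(1))\perp A\mid X$. The propensity score $\pi_0(X)=P(A=1\mid X)$ lies in $[\epsilon,1-\epsilon]$ for a fixed $\epsilon>0$.

**Assumption 2 (Common marginal effect).** $E\{Y(1)-Y(0)\}=\theta_0\mathbf 1$.

The estimand is $\theta_0$. Assumption 2 is implicit in Yu (2026). Without it, changing the weights changes the estimand.

## 3 Doubly Robust Pseudo-Outcome Construction

### 3.1 Corrected Pseudo-Outcomes

Let $\pi(X;\xi)$ and $Q_a(X;\gamma_a)\in\mathbb R^T$ be working models for the propensity score and the outcome means. With $\eta=(\xi,\gamma_0,\gamma_1)$, the pseudo-outcome is

$$
\phi(\eta)=H\,(Y-Q_A)+Q_1-Q_0,\qquad H=\frac A\pi-\frac{1-A}{1-\pi}.
$$

Let $\eta^*$ be the population value of the estimator $\hat\eta$, and let $s$ be its influence function. Define

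$$
Z=\phi(\eta^*)+Js,\qquad J=E\{\partial\phi(\eta^*)/\partial\eta^\top\},\qquad \Sigma=\operatorname{Cov}(Z). \tag{1}
$$

If both models are correct, then $J=0$. In a given sample, $\bar\phi$ denotes the mean of the $\phi_i(\hat\eta)$. We write $\hat S$ for the centered sample covariance of the plug-in versions $\hat Z_i=\phi_i(\hat\eta)+\hat J\hat s_i$.

### 3.2 Comparators

For weights with $w(1)=1$, the estimator $w^\top\bar\phi$ has asymptotic variance $\|w\|_\Sigma^2/N$. Working-independence DR-GEE uses $w=\mathbf 1/T$. The DR-QIF estimator with basis matrices $M_1=I,M_2,\dots,M_m$ has population weights in the span of the vectors $M_l^\top\mathbf 1$. We denote the corresponding values of $\|w\|_\Sigma^2$ by $\sigma^2_{\text{DR-GEE}}$ and $\sigma^2_{\text{DR-QIF}}$.

The *oracle variance for $L$ periods* is

$$
v_L=\min\{\|w\|_\Sigma^2:\ w(1)=1,\ \deg w<L\}=(\mathbf 1^\top\Sigma_L^{-1}\mathbf 1)^{-1}, \tag{2}
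$$

where $\Sigma_L$ is the leading $L\times L$ block of $\Sigma$. No working correlation and no QIF basis gives a smaller variance from these periods. Adenstedt (1974) studied its asymptotics for a fixed spectrum.

## 4 The Adaptive DR-QIF Estimating Equations

### 4.1 Definition

Split the clusters into a pilot sample of size $n$ and a main sample of size $N-n$. Fit the nuisance models separately in each, and let $\hat S_{\rm pil}$ be the pilot version of $\hat S$. Choose $\kappa\ge1$ and $\delta\in(0,1/2]$, and set

$$
r=\lceil2\log(\kappa n)\rceil,\qquad b=1+\Big\lfloor\frac{\delta T}{3r}\Big\rfloor,\qquad K=1+\Big\lfloor\frac{\delta T}{3}\Big\rfloor,
$$

$$
L=T-r(b-1)-2(K-1)\ \ge\ (1-\delta)T.
$$

Let $u_b(z)=b^{-1}\sum_{t<b}z^t$ and $q=u_b^r$. For $0\le j\le2K-2$, let $F_j$ be the $T\times L$ matrix of the map $p(z)\mapsto z^jq(z)p(z)$. Define

$$
G=\frac1{K^2}\sum_{j,j'=0}^{K-1}F_{j+j'}^\top\hat S_{\rm pil}F_{j+j'},\qquad \hat\lambda=\frac{(\hat S_{\rm pil})_{00}}{\kappa n},
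$$

$$
\hat w_1=\hat S_{\rm pil}^{-1}\mathbf 1,\qquad \hat w_2=F_0(G+\hat\lambda I)^{-1}\mathbf 1. \tag{3}
$$

Moore–Penrose inverses are used when a matrix is singular. The learned basis matrices are $\operatorname{diag}(\hat w_1)$ and $\operatorname{diag}(\hat w_2)$.

### 4.2 Closed-Form Solution

Let the columns of $W$ form a basis of

$$
\mathcal W=\operatorname{span}\{M_1^\top\mathbf 1,\dots,M_m^\top\mathbf 1,\hat w_1,\hat w_2\}.
$$

On the main sample, form the extended score $\bar g(\theta)=W^\top(\bar\phi-\theta\mathbf 1)$ and the matrix $C=W^\top\hat SW$. The adaptive DR-QIF estimator minimizes $\bar g(\theta)^\top C^{-1}\bar g(\theta)$, which gives

$$
\boxed{\ \hat\theta=\frac{\mathbf 1^\top WC^{-1}W^\top\bar\phi}{\mathbf 1^\top WC^{-1}W^\top\mathbf 1},\qquad \hat\sigma^2=(\mathbf 1^\top WC^{-1}W^\top\mathbf 1)^{-1}.\ } \tag{4}
$$

## 5 Asymptotic Theory

### 5.1 Regularity Conditions

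Throughout, $m$ is fixed, $\Sigma$ is positive definite, $n\to\infty$ and $n/N\to0$.

**Assumption 3 (Regularity).** The following hold in each of the two samples, where $\nu$ denotes its size.

(a) For every deterministic sequence $w\ne0$, $\sqrt\nu\,w^\top(\bar\phi-\theta_0\mathbf 1)/\|w\|_\Sigma\to_d\mathcal N(0,1)$.

(b) Put $\Delta=\Sigma^{-1/2}\hat S\Sigma^{-1/2}-I$. Let $\mathcal B$ be any deterministic sequence of families of at most $\nu^5$ matrices with $T$ rows, such that $\max_{\mathcal B}\|B\|\le1$ and $\max_{\mathcal B}\|B\|_F^2=o(\nu)$. Then $\max_{\mathcal B}\|B^\top\Delta B\|\to_p0$.

Part (b) does not require $\hat S$ to be consistent or invertible. The next result verifies the assumption for fixed $T$ and for arbitrary $T$.

**Proposition 1 (One correct nuisance model suffices).** *Suppose Assumptions 1–2 hold and at least one nuisance model is correct at $\eta^*$. Then Assumption 3 holds in each of the following settings.*

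*(i) The law and $T$ are fixed. The estimator $\hat\eta$ is asymptotically linear with mean-zero, square-integrable influence function $s$, and $\nu^{-1}\sum_i\|\hat s_i-s_i\|^2\to_p0$. Near $\eta^*$, the map $\phi$ is continuously differentiable, and it and its derivative have a square-integrable envelope.*

*(ii) $T$ is arbitrary and the law of $(X,A)$ is fixed. The propensity score is fitted by logistic regression on $\tilde x$. The outcome model $Q_a=\Gamma_a^\top x$ is fitted by least squares in each arm and period. Here $x$ and $\tilde x$ are fixed bounded functions of $X$ that include an intercept and have nonsingular second moments. For a fixed $C_0$, the population residual $e=Y-\Gamma_A^\top x$ satisfies*

$$
\|w^\top e\|_{\psi_2}\le C_0\|w\|_\Sigma\quad\text{for all }w. \tag{5}
$$

*In setting (ii), $\Sigma$ is Toeplitz if, for some matrix $\Gamma$, the sequence $Y-\Gamma^\top x$ is weakly stationary given $(A,X)$.*

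Thus a Toeplitz $\Sigma$ is compatible with arbitrary period effects and period-specific covariate slopes.

### 5.2 Double Robustness and Asymptotic Normality

Define $\sigma_N^2=\min\{\|w\|_\Sigma^2:w\in\mathcal W,\ w(1)=1\}$. It depends on the data only through the pilot sample.

**Theorem 2 (Asymptotic normality).** *Under Assumptions 1–3, for any choice of $\kappa$ and $\delta$,*

$$
\sqrt N(\hat\theta-\theta_0)/\sigma_N\to_d\mathcal N(0,1),\qquad \hat\sigma^2/\sigma_N^2\to_p1.
$$

*Proof sketch.* Given the pilot sample, (4) uses at most $m+2$ fixed moment conditions. The full proof is in Appendix A.2.

### 5.3 Efficiency Comparison

**Theorem 3 (Oracle efficiency).** *Under Assumptions 1–3, the following hold.*

*(a) $\sigma_N^2\le\min\{\sigma^2_{\text{DR-GEE}},\sigma^2_{\text{DR-QIF}}\}$.*

*(b) If $T=o(n)$, then $\sigma_N^2/v_T\to_p1$.*

*(c) Let $T$ be arbitrary, and let $\Sigma$ be Toeplitz with condition number at most $\kappa$. If*

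$$
n\delta\to\infty\qquad\text{and}\qquad\log\kappa=o\{n\log(n\delta)\}, \tag{6}
$$

*then*

$$
\sigma_N^2\le\{1+o_p(1)\}\,v_{\lceil(1-\delta)T\rceil}. \tag{7}
$$

*Proof sketch.* For (c), divide the frequency circle into $K$ arcs. The filter $q$ suppresses all but $O(r)$ of them, which removes the dependence on $T$. Each arc has effective dimension $o(n)$, whatever the spectrum. The double average in $G$ makes the interactions between arcs summable, so their estimation errors do not accumulate. The full proof is in Appendix A.3.

**Remark 1 (Range of the theorem).** Whenever $\log\kappa=o(N\log N)$, condition (6) holds for some $n=o(N)$ with $\delta=N^{-1/2}$; see Appendix A.6. If white noise accounts for a fraction $c_0$ of the variance in each period, then $\kappa=T/c_0$ is a valid bound. In that case $T$ may be as large as $\exp\{o(N\log N)\}$.

**Corollary 4 (No loss of periods).** *In Theorem 3(c), let $\delta\to0$. Suppose $\Sigma=\Sigma^\circ+c_1\mathbf 1\mathbf 1^\top$, where $c_1\ge0$ and $\Sigma^\circ$ is positive definite Toeplitz. Suppose also that the partial autocorrelations of $\Sigma^\circ$ satisfy $\alpha_t\ge-c/(2t+c)$ for $1\le t<T$ and a fixed $c\ge0$. Then $\sigma_N^2/v_T\to_p1$.*

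The corollary covers exchangeable and AR(1) correlations with nonnegative parameter. It also covers fractionally differenced noise of any fixed order $d<1/2$, for which $\alpha_t=d/(t-d)$. The estimator is not told which model holds.

### 5.4 Minimax Lower Bound

Let $\mathcal G(T,\kappa)$ be the following class of trials. There are no covariates, $A\sim\text{Bernoulli}(1/2)$ is independent of $Z\sim\mathcal N(\theta_0\mathbf 1,\Sigma)$, and $Y(a)=(a-\tfrac12)Z$. The effect $\theta_0$ is arbitrary, and $\Sigma$ is any Toeplitz covariance with condition number at most $\kappa$.

In this class the intercept-only nuisance models are both correct, the vector in (1) equals $Z$, and (5) holds with an absolute constant.

**Theorem 5 (Lower bound).** *Fix $\gamma\in(0,1)$ and $z>0$, and let $T\ge64\gamma N$. Suppose that either*

*(i) $\log\kappa\ge64\gamma N\log N$ and $T/2\le L\le T$, or*

*(ii) $\kappa\ge N^{25}$ and $L=T$.*

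*Then every sequence of estimators $\tilde\theta$ satisfies*

$$
\limsup_{N\to\infty}\ \inf_{P\in\mathcal G(T,\kappa)}P\Big(|\tilde\theta-\theta_0|\le z\sqrt{v_L/N}\Big)\le2\Phi\big(z\sqrt{1-\gamma}\big)-1. \tag{8}
$$

*The same statement holds along subsequences.*

*Proof sketch.* We place $\lfloor\gamma N\rfloor$ strong sinusoids at frequencies that are known only approximately. The frequency errors act as unknown coefficients in a Gaussian regression whose intercept is $\theta_0$. The full proof is in Appendix A.5.

The variance inflation $1/(1-\gamma)$ in (8) is the familiar cost of estimating $\gamma N$ unrestricted weights (Reed, Mallett and Brennan, 1974).

Say that *the $L$-period oracle is attainable* if some estimator satisfies, for every $z>0$,

$$
\liminf_{N\to\infty}\ \inf_{P\in\mathcal G(T,\kappa)}P\Big(|\tilde\theta-\theta_0|\le z\sqrt{v_L/N}\Big)\ge2\Phi(z)-1.
$$

**Corollary 6 (Sharp thresholds).** *Let $L=\lceil(1-\delta)T\rceil$ with $0<\delta\le1/2$.*

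*(a) Suppose $\delta\ge N^{-a}$ for a fixed $a\in(0,1)$. The $L$-period oracle is attainable if and only if*

$$
\min\{T,\ \log\kappa/\log N\}=o(N).
$$

*(b) Suppose $\kappa=N^{25}$. The $L$-period oracle is attainable for every sequence $T$ if and only if $N\delta\to\infty$.*

*In both parts, estimator (4) with a suitable pilot size attains the oracle whenever the stated condition holds.*

## 6 Variance Estimation and Inference

By Theorem 2, the interval

$$
\hat\theta\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma/\sqrt{N-n}
$$

has asymptotic coverage $1-\alpha$ in both settings of Proposition 1, whichever nuisance model is correct. Neither this coverage nor Theorem 3(a) requires stationarity or a correct bound $\kappa$.

## 7 Analytical Examples

### 7.1 One Misspecified Nuisance Model

Yu (2026) also asserts the efficiency ordering when only one nuisance model is correct. That extension can fail without the correction in (1).

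Take $T=3$, let $X=\pm1$ with equal probability, and let $A\sim\text{Bernoulli}(1/2)$ be independent of $X$. Set $Y_t=\theta_0A+1\{t=1\}X+\varepsilon_t$ with independent standard normal errors. Fit a logistic propensity score on $(1,X)$ and an intercept-only outcome model.

Then $\operatorname{Cov}(\phi)=4\operatorname{diag}(1,2,1)$ and $Js=-(0,HX,0)^\top$, so $\Sigma=4I$. With the identity and AR(1) adjacency bases, the uncorrected DR-QIF weights converge to $(2,1,2)/5$. Its variance is $36/25$, which exceeds the DR-GEE variance $4/3$. Estimator (4) has variance $4/3$.

### 7.2 An Unbounded Efficiency Gain

Let $\Sigma$ be tridiagonal with entries $(-1,2,-1)$, as for increments of a quantity measured with independent errors. Its condition number is at most $(T+1)^2$, its partial autocorrelations are $\alpha_t=-1/(t+1)$, and

$$
v_T=\frac{12}{T(T+1)(T+2)}.
$$

The identity, exchangeable and AR(1) adjacency bases give weights of the form $(x,y,\dots,y,x)$. Their variance is $2x^2+2(y-x)^2$. Under $w(1)=1$, its minimum is $2/\{T^2+(T-2)^2\}\ge T^{-2}$.

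Corollary 4 applies with $c=2$. For Gaussian outcomes with $\log T=o(N\log N)$, estimator (4) therefore reduces the DR-QIF variance by a factor of at least $\{1-o_p(1)\}T/12$.

## 8 Discussion

Under stationarity, not knowing the correlation costs at most a vanishing fraction of the clusters and periods, provided $\log\kappa=o(N\log N)$. Outside this range, no method achieves this uniformly once $T$ is of order $N$ or larger. The gain over a fixed basis can be unbounded, although there is none when that basis already contains the oracle weights.

The results are asymptotic, and we have not studied small-sample performance, where the pilot sample has a real cost. For growing $T$, Assumption 3 has been verified only for period-specific linear outcome models with sub-Gaussian residuals. Heavier tails, machine-learned nuisance functions and stepped-wedge designs are left for future work.

## Appendix A. Proofs of Main Results

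We write $\mathbb P_\nu$ for a sample average. Auxiliary notation is local to each subsection, and inequalities are asserted for all sufficiently large $N$.

### A.1 Proof of Proposition 1

With $Q_a^0=E(Y\mid A=a,X)$, Assumptions 1–2 give

$$
E\phi(\eta)-\theta_0\mathbf 1=E\Big[\Big(\frac{\pi_0}\pi-1\Big)(Q_1^0-Q_1)\Big]-E\Big[\Big(\frac{1-\pi_0}{1-\pi}-1\Big)(Q_0^0-Q_0)\Big].
$$

This vanishes at $\eta^*$, so $EZ=\theta_0\mathbf 1$.

In setting (i), a mean-value expansion and the uniform law of large numbers give $\bar\phi=\mathbb P_\nu Z+o_p(\nu^{-1/2})$ and $\mathbb P_\nu\|\hat Z-Z\|^2\to_p0$. The central limit theorem gives (a), and $\|\Delta\|\to_p0$ gives (b). The rest of the proof treats setting (ii).

*Step 1: The form of $Z$.* Let $s_\xi$ be the bounded influence function of the logistic estimator, and put $J_\xi=E[e\,\partial H/\partial\xi^\top]$. Write $\pi^{(1)}=\pi$, $\pi^{(0)}=1-\pi$ and

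$$
k_a=\{E[1\{A=a\}xx^\top]\}^{-1}E[(1-1\{A=a\}/\pi^{(a)})x].
$$

Substituting the least squares influence functions into (1) gives

$$
Z=ce+(\Gamma_1-\Gamma_0)^\top x+J_\xi s_\xi,\qquad c=H+(2A-1)k_A^\top x. \tag{9}
$$

The scalar $c$ is a fixed bounded function of $(A,X)$.

Let $\|w\|_\Sigma=1$. By (5), both $cw^\top e$ and $w^\top J_\xi s_\xi$ have bounded $\psi_2$ norm. The rest of $w^\top(Z-\theta_0\mathbf 1)$ therefore has bounded $L^2$ norm. It lies in the fixed finite-dimensional span of the components of $x$, so it is uniformly bounded. Hence

$$
\|w^\top(Z-\theta_0\mathbf 1)\|_{\psi_2}\le C\|w\|_\Sigma\quad\text{for all }w. \tag{10}
$$

Suppose $V=Y-\Gamma^\top x$ is conditionally stationary. Then the columns of $\Gamma_a-\Gamma$ are equal, and so are the rows of $J_\xi$. By (9), $Z_t$ equals $cV_t$ plus a function of $(A,X)$ that does not depend on $t$. Thus $\Sigma$ is Toeplitz.

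*Step 2: Part (a).* We have the exact identities

$$
\bar\phi=\mathbb P_\nu[\hat He+(\Gamma_1-\Gamma_0)^\top x]+\sum_{a=0}^1(2a-1)(\hat\Gamma_a-\Gamma_a)^\top\mathbb P_\nu[(1-1\{A=a\}/\hat\pi^{(a)})x],
$$

$$
\hat\Gamma_a-\Gamma_a=\{\mathbb P_\nu[1\{A=a\}xx^\top]\}^{-1}\mathbb P_\nu[1\{A=a\}xe^\top]. \tag{11}
$$

For $\|w\|_\Sigma=1$, the scalar $w^\top e$ has bounded second moment, so $(\hat\Gamma_a-\Gamma_a)w=O_p(\nu^{-1/2})$. The function $H$ has bounded second derivatives near $\xi^*$, so

$$
\mathbb P_\nu[(\hat H-H)w^\top e]=w^\top J_\xi\mathbb P_\nu s_\xi+o_p(\nu^{-1/2}).
$$

It follows that $w^\top\bar\phi=\mathbb P_\nu w^\top Z+o_p(\nu^{-1/2})$. Lyapunov's theorem and (10) give (a).

*Step 3: A concentration bound.* We use Theorem 9 of Koltchinskii and Lounici (2017), in the following form. Let $V$ be centered with covariance $\Omega$, and suppose $\|u^\top V\|_{\psi_2}\le C_1\|u\|_\Omega$ for all $u$. Put $\rho=\operatorname{tr}\Omega/\|\Omega\|$. For $t\ge1$, with probability at least $1-e^{-t}$,

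$$
\|\mathbb P_\nu VV^\top-\Omega\|\le C\|\Omega\|\Big\{\sqrt{(\rho+t)/\nu}+(\rho+t)/\nu\Big\},
$$

where $C$ depends only on $C_1$.

Now suppose only that $\|u^\top\zeta\|_{\psi_2}\le C\|u\|$ for all $u$. Multiply $\zeta$ by an independent random sign, and let $g$ be an independent standard normal vector. Then

$$
2\zeta\zeta^\top=(\zeta+g)(\zeta+g)^\top+(\zeta-g)(\zeta-g)^\top-2gg^\top.
$$

Each vector on the right is centered and sub-Gaussian, with covariance between $I$ and $CI$. Apply the cited theorem to their images under $B^\top$, where $\|B\|\le1$ and $\|B\|_F^2\le d$. With probability at least $1-3e^{-t}$,

$$
\|B^\top(\mathbb P_\nu\zeta\zeta^\top-E\zeta\zeta^\top)B\|\le C\Big\{\sqrt{(d+t)/\nu}+(d+t)/\nu\Big\}. \tag{12}
$$

*Step 4: Part (b).* Let $f$ stack $1$, $Ax$, $(1-A)x$ and $\partial H/\partial\xi$. Apply (12) to

$$
\zeta=(\Sigma^{-1/2}(Z-\theta_0\mathbf 1),\ \Sigma^{-1/2}e,\ f)
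$$

with the matrices $\operatorname{diag}(B,B,I)$ and $t=6\log\nu$. Take a union bound over $B\in\mathcal B$.

Our construction is linear in $Y$, so we may replace $Y$ by $B^\top\Sigma^{-1/2}Y$. In these coordinates, uniformly over $\mathcal B$, the sample covariance of $Z$ is $B^\top B+o_p(1)$, and

$$
\|\mathbb P_\nu ee^\top\|=O_p(1),\qquad\|(\mathbb P_\nu-E)fe^\top\|=o_p(1),\qquad\|J_\xi\|=O(1).
$$

The plug-in versions of $c$, $s_\xi$ and $\partial H/\partial\xi$ do not involve $Y$, and they converge in probability uniformly in $(A,X)$. By (11) and the Cauchy–Schwarz inequality, $\|\hat\Gamma_a-\Gamma_a\|$ and $\|\hat J_\xi-J_\xi\|$ are $o_p(1)$. Finally,

$$
\begin{aligned}
\hat Z-Z={}&(\hat c-c)e-\hat c(\hat\Gamma_A-\Gamma_A)^\top x+(\hat\Gamma_1-\Gamma_1-\hat\Gamma_0+\Gamma_0)^\top x\\
&+(\hat J_\xi-J_\xi)\hat s_\xi+J_\xi(\hat s_\xi-s_\xi).
\end{aligned}
$$

Each term $y$ on the right satisfies $\|\mathbb P_\nu yy^\top\|=o_p(1)$. Thus the sample covariance of $\hat Z$ is also $B^\top B+o_p(1)$, uniformly over $\mathcal B$. This is (b). ∎

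### A.2 Proof of Theorem 2

First let $\mathcal W$ be a deterministic sequence of subspaces that contain $\mathbf 1$ and have dimension at most $m+2$. Passing to subsequences, we may take the dimension to be constant. Formula (4) does not depend on the basis when $C$ is invertible, so choose $W$ with $W^\top\Sigma W=I$.

Assumption 3(a) and the Cramér–Wold device give $\sqrt N\bar g(\theta_0)\to_d\mathcal N(0,I)$. Assumption 3(b) with $B=\Sigma^{1/2}W$ gives $C\to_pI$. Let $y=W^\top\mathbf 1/\|W^\top\mathbf 1\|$. Since $\sigma_N=1/\|W^\top\mathbf 1\|$,

$$
\frac{\sqrt N(\hat\theta-\theta_0)}{\sigma_N}=\frac{y^\top C^{-1}\sqrt N\bar g(\theta_0)}{y^\top C^{-1}y}\to_d\mathcal N(0,1),\qquad\frac{\hat\sigma^2}{\sigma_N^2}=\frac1{y^\top C^{-1}y}\to_p1.
$$

These limits hold along every deterministic sequence, and hence uniformly over such subspaces. Conditioning on the independent pilot sample completes the proof. ∎

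### A.3 Proof of Theorem 3

Part (a) holds because $\mathcal W$ contains the weights of both comparators. In the rest of this subsection, $\Delta$ refers to the pilot sample.

For (b), take $B=I$ in Assumption 3(b) to obtain $\|\Delta\|\to_p0$. When $\|\Delta\|<1$, the vector $\hat w_1/\hat w_1(1)$ minimizes $w^\top\hat S_{\rm pil}w$ subject to $w(1)=1$. Therefore

$$
v_T\le\sigma_N^2\le v_T(1+\|\Delta\|)/(1-\|\Delta\|).
$$

For (c), rescale so that $I\preceq\Sigma\preceq\kappa I$. By the Carathéodory–Toeplitz representation (Grenander and Szegő, 1958), there is a finitely supported positive measure $\mu$ on the unit circle such that

$$
w^*\Sigma w=\int|w(z)|^2\,d\mu\quad\text{for all }w\in\mathbb C^T.
$$

Let $\mathcal P\subset L^2(\mu)$ be the polynomials of degree less than $T$, and let $\Pi$ be the orthogonal projection onto $\mathcal P$. Let $U$ be multiplication by $z=e^{i\omega}$, which is unitary. Let $1_E$ be multiplication by the indicator of a set $E$.

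The first lemma is a time–bandwidth count in the spirit of Landau and Pollak (1962), for an arbitrary spectral measure.

**Lemma 7 (Dimension of an arc).** *If $E$ is an arc of half-length $y/T$, then for every integer $d\ge1$,*

$$
\|\Pi1_E\|_F^2\le d+2\kappa\lceil y\rceil(ey/d)^{2d}.
$$

*Proof.* Consider an arc of half-length $1/T$ centered at $\omega_1$. On it, the polynomial $\sum_{t<T}e^{it(\omega-\omega_1)}$ has modulus at least $T\cos(1/2)\ge T/\sqrt2$. Its squared $\mu$-norm is at most $\kappa T$, so the arc has mass at most $2\kappa/T$. Covering $E$ by such arcs gives $\mu(E)\le2\kappa\lceil y\rceil/T$.

Let $\mathcal P_d\subset\mathcal P$ consist of the polynomials whose $\omega$-derivatives of order less than $d$ vanish at the center of $E$. Its codimension is at most $d$. For $f\in\mathcal P_d$, Taylor's theorem gives, on $E$,

$$
|f|\le\frac{y^d}{d!}\sum_t|f_t|\le\sqrt T\,(ey/d)^d\|f\|_\mu.
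$$

Hence any orthonormal basis $(f_j)$ of $\mathcal P_d$ satisfies $\sum_j|f_j|^2\le T(ey/d)^{2d}$ on $E$. Complete it to an orthonormal basis of $\mathcal P$. In the sum $\|\Pi1_E\|_F^2=\sum_j\int_E|f_j|^2d\mu$, each added vector contributes at most one. The bound follows. ∎

Partition the circle into arcs $E_0,\dots,E_{K-1}$ with centers $z_k=e^{2\pi ik/K}$ and half-length $\pi/K$. For an operator $D$ on $L^2(\mu)$, put

$$
\mathcal AD=K^{-1}\sum_{j=0}^{K-1}U^{-j}DU^j.
$$

**Lemma 8 (Averaging).** *Let $E$ be a union of some of these arcs. If $\|1_{E_k}D1_{E_l}\|\le\varepsilon$ for all $E_k,E_l\subset E$, then $\|1_E(\mathcal A^2D)1_E\|\le8\varepsilon$.*

*Proof.* The map $\mathcal A$ is a contraction, and it acts separately on each block $B=1_{E_k}D1_{E_l}$. Telescoping gives

$$
U(\mathcal AB)-(\mathcal AB)U=K^{-1}(UB-U^{1-K}BU^K).
$$

On $E_k$ we have $|z-z_k|\le\pi/K$, and likewise on $E_l$. It follows that

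$$
(|z_k-z_l|-2\pi/K)\,\|\mathcal AB\|\le2\|B\|/K.
$$

If $k$ and $l$ are at cyclic distance $j$, then $|z_k-z_l|\ge4j/K$. For $j\ge4$ this yields $\|\mathcal AB\|\le\|B\|/j$. Applying the same bound to $\mathcal AB$ gives $\|\mathcal A^2B\|\le\varepsilon/j^2$.

Every row and column of the matrix of block norms thus has sum at most $\varepsilon(7+2\sum_{j\ge4}j^{-2})\le8\varepsilon$. The Schur test gives the result. ∎

*Step 1: The retained arcs.* Let $S$ be the positive semidefinite operator that vanishes on $\mathcal P^\perp$ and satisfies $\langle w,Sw\rangle_\mu=w^*\hat S_{\rm pil}w$ on $\mathcal P$. Put $D=S-\Pi$. Under the isometry $w\mapsto\Sigma^{1/2}w$, the restriction of $D$ to $\mathcal P$ is $\Delta$.

Assumption 3(b) extends to complex matrices $B_1+iB_2$, by applying it to the real matrix $[B_1,B_2]$.

Let $E$ be the union of the arcs that meet $\{|\omega|\le e\pi/b\}$. Since $K/b\le1+r$, there are at most $e(1+r)+2\le n^2$ of them. Apply Lemma 7 with $y=\pi T/K\le3\pi/\delta$ and

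$$
d=\Big\lceil\sqrt{n/\delta}+\frac{2\log\kappa}{\log(n\delta)}\Big\rceil.
$$

By (6), $d=o(n)$, $\lceil y\rceil\le n$ and $ey/d\le(n\delta)^{-1/3}$. Consequently

$$
2\kappa\lceil y\rceil(ey/d)^{2d}\le2n(n\delta)^{-2\sqrt n/3}\le1.
$$

There are at most $n^4$ operators $\Pi1_{E_k\cup E_l}$ with $E_k,E_l\subset E$. Each has norm at most one and squared Frobenius norm at most $2(d+1)=o(n)$.

*Step 2: The suppressed arcs.* Outside $E$, we have $|u_b(e^{i\omega})|\le\pi/(b|\omega|)\le e^{-1}$. Define $B_0:\mathbb C^T\to\mathcal P$ by $B_0g=\Pi(1_{E^c}qg)$, with the Euclidean norm on its domain. Since $\|u_b\|_\mu^2\le\kappa/b$,

$$
\|B_0\|_F^2\le T\int_{E^c}|q|^2d\mu\le\frac{T\kappa}{b}e^{2-2r}=:\tau^2.
$$

Now $T/b\le3r/\delta\le nr$ and $e^{-r}\le(\kappa n)^{-2}$. Hence $\kappa n\tau^2\le re^{2-r}\to0$.

Apply Assumption 3(b) to the operators of Step 1 together with $B_0/\tau$. Call the resulting maximum $\varepsilon$, so that $\varepsilon\to_p0$. Applied to a single unit vector, the assumption also gives $(\hat S_{\rm pil})_{00}/\Sigma_{00}\to_p1$. Because $1\le\Sigma_{00}\le\kappa$,

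$$
\hat\lambda\to_p0,\qquad\tau^2/\hat\lambda\to_p0. \tag{13}
$$

*Step 3: Comparison of quadratic forms.* Define seminorms on $L^2(\mu)$ by

$$
|f|_S^2=\langle f,(\mathcal A^2S)f\rangle_\mu,\qquad|f|_\Pi^2=\langle f,(\mathcal A^2\Pi)f\rangle_\mu.
$$

Let $p\in\mathbb R^L$ and $f=qp$. Every $U^jf$ with $0\le j\le2K-2$ lies in $\mathcal P$. Thus $|f|_S^2=p^\top Gp$ and $|f|_\Pi=\|f\|_\mu$.

By Lemma 8, the squares of $|1_Ef|_S$ and $|1_Ef|_\Pi$ differ by at most $8\varepsilon\|f\|_\mu^2$. Also $\Pi U^j1_{E^c}f=B_0(z^jp)$, so

$$
|1_{E^c}f|_\Pi\le\tau\|p\|,\qquad|1_{E^c}f|_S\le\sqrt{1+\varepsilon}\,\tau\|p\|.
$$

On the event $\varepsilon\le1$, the triangle inequality gives, simultaneously for all $p$,

$$
\Big|\sqrt{p^\top Gp}-\|qp\|_\mu\Big|\le\sqrt{8\varepsilon}\,\|qp\|_\mu+3\tau\|p\|.
$$

Together with (13), this shows that, uniformly in $p\ne0$,

$$
p^\top(G+\hat\lambda I)p=\{1+o_p(1)\}\big(\|qp\|_\mu^2+\hat\lambda\|p\|^2\big). \tag{14}
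$$

*Step 4: Conclusion.* Let $\hat p$ minimize the left side of (14) subject to $p(1)=1$. Then $q\hat p$ is proportional to $\hat w_2$, and its coefficients sum to one.

Let $p^*$ attain $v_L$ in (2). Since $|q|\le1$ on the circle and $\Sigma\succeq I$, both $\|qp^*\|_\mu^2$ and $\|p^*\|^2$ are at most $v_L$. Using (14) at $\hat p$ and at $p^*$,

$$
\sigma_N^2\le\|q\hat p\|_\mu^2\le\{1+o_p(1)\}\,p^{*\top}(G+\hat\lambda I)p^*\le\{1+o_p(1)\}(1+\hat\lambda)v_L.
$$

Finally, $v_L$ is nonincreasing in $L$, and $L\ge\lceil(1-\delta)T\rceil$. This proves (7). ∎

### A.4 Proof of Corollary 4

Adding $c_1\mathbf 1\mathbf 1^\top$ adds $c_1$ to both $v_L$ and $v_T$, which cannot increase their ratio. We may therefore take $c_1=0$.

Put $\iota_t=1/v_t-1/v_{t-1}$, with $1/v_0=0$. By the Durbin–Levinson recursion, the prediction-error filter of order $t$ has coefficient sum $\prod_{j\le t}(1-\alpha_j)$ and variance $\Sigma_{00}\prod_{j\le t}(1-\alpha_j^2)$. Successive prediction errors are uncorrelated, so $\iota_{t+1}$ is the square of this sum divided by this variance. Thus

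$$
\frac{\iota_{t+1}}{\iota_t}=\frac{1-\alpha_t}{1+\alpha_t}\le1+\frac ct.
$$

Let $L=\lceil(1-\delta)T\rceil$. For $L/2<j\le L<t\le T$ we have $t<4j$, and hence $\iota_t\le e^{3c}\iota_j$. Averaging over $j$ gives $\iota_t\le2e^{3c}/(Lv_L)$. Summing over $t$ gives $v_L/v_T\le1+4e^{3c}\delta$. Combine this with (7) and $\sigma_N^2\ge v_T$. ∎

### A.5 Proof of Theorem 5

In $\mathcal G(T,\kappa)$, observing $(A,Y)$ is equivalent to observing $Z$ and an independent coin. Put $k=\lfloor\gamma N\rfloor$, so that $k\le T/64$. For a real constant $c$ chosen below, write $\tilde w(\omega)=e^{-ic\omega}w(e^{i\omega})$.

**Lemma 9 (Reduction to regression).** *For each $N$, fix $c$, $R>0$, frequencies $\omega_1,\dots,\omega_k$, and a positive definite Toeplitz matrix $\Sigma_0\succeq\mathbf 1\mathbf 1^\top$. Suppose that each $\beta\in[-N^2,N^2]^k$ is measurably assigned frequencies $\omega_1',\dots,\omega_k'$ with the following properties.*

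*(R1) For all $j$ and all $w\in\mathbb R^T$, the quantity*

$$
\mathcal E_j(w)=R\{\tilde w(\omega_j')-\tilde w(\omega_j)\}-\beta_jw(1)
$$

*satisfies $|\mathcal E_j(w)|\le N^{-2}\|w\|_{\Sigma_0}$.*

*(R2) The Toeplitz matrix defined by $\|w\|_{\Sigma_\beta}^2=\|w\|_{\Sigma_0}^2+R^2\sum_j|\tilde w(\omega_j')|^2$ has condition number at most $\kappa$, and $v_L(\Sigma_\beta)\le1+o(1)$ uniformly in $\beta$.*

*Then (8) holds.*

*Proof.* Generate $Z\sim\mathcal N(\theta_0\mathbf 1,\Sigma_\beta)$ as

$$
Z_t=\theta_0+R\sum_j\{x_j\cos((t-c)\omega_j')+x_j'\sin((t-c)\omega_j')\}+\varepsilon_t,
$$

where $x,x'\sim\mathcal N(0,I_k)$ and $\varepsilon\sim\mathcal N(0,\Sigma_0)$ are independent. Reveal $x$ and $x'$ for every cluster, which can only help the estimator. Subtract from $Z$ the corresponding sum at the known frequencies $\omega_j$. The remainder is

$$
(\theta_0+\beta^\top x)\mathbf 1+\sum_j(x_jd_j+x_j'd_j')+\varepsilon,
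$$

where $w^\top d_j$ and $w^\top d_j'$ are the real and imaginary parts of $\mathcal E_j(w)$.

By (R1), $d_j$ and $d_j'$ have $\Sigma_0^{-1}$-norm at most $N^{-2}$. The Kullback–Leibler divergence between the laws of the $N$ clusters with and without these terms is at most $Nk\cdot N^{-4}$. By Pinsker's inequality, deleting the terms changes all probabilities by $o(1)$, uniformly in $(\theta_0,\beta)$.

The resulting Gaussian regression is defined for all $\beta\in\mathbb R^k$. Give $(\theta_0,\beta)$ the prior $\mathcal N(0,N^2I)$, under which $\beta\in[-N^2,N^2]^k$ with probability tending to one. Let $\mathbf X$ be the $N\times k$ matrix of the revealed vectors $x$. The posterior of $\theta_0$ is normal with precision

$$
\mathcal I=\min_{y\in\mathbb R^k}\Big\{(\mathbf 1^\top\Sigma_0^{-1}\mathbf 1)\|\mathbf 1_N-\mathbf Xy\|^2+\frac{1+\|y\|^2}{N^2}\Big\}.
$$

Here $\mathbf 1^\top\Sigma_0^{-1}\mathbf 1\le1$, because $\Sigma_0\succeq\mathbf 1\mathbf 1^\top$. At the least squares solution $y$, rotational invariance gives

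$$
\|\mathbf 1_N-\mathbf Xy\|^2/N\sim\text{Beta}\Big(\frac{N-k}2,\frac k2\Big),\qquad E\|y\|^2=\frac{k}{N-k-1}.
$$

Thus $\mathcal I/N\le1-\gamma+o_p(1)$.

An interval of half-length $z\{1+o(1)\}/\sqrt N$ has posterior probability at most $2\Phi(z\{1+o(1)\}\sqrt{\mathcal I/N})-1$. Take expectations, use (R2), and bound the infimum in (8) by the prior average. ∎

#### Construction for case (i)

Set

$$
c=k,\qquad h=\frac1{N^7T},\qquad\Lambda=(3k)^{2k},\qquad R=\Lambda^6.
$$

Note that $\Lambda$ grows faster than every power of $N$. For $0<|j|\le k$, let $\omega_j=jh$ and $z_j=e^{i\omega_j}$. Define

$$
f(z)=\prod_{0<|j|\le k}\frac{z-z_j}{1-z_j},\qquad\text{so that}\qquad\tilde f(\omega)=\prod_{j=1}^k\frac{\cos\omega-\cos jh}{1-\cos jh}.
$$

On $F=\{2kh\le|\omega|\le\pi\}$ we have $|f|\ge1$. Define the Toeplitz matrix $\Sigma_0$ by

$$
\|w\|_{\Sigma_0}^2=|w(1)|^2+R\sum_{0<|j|\le k}|w(z_j)|^2+\frac T{N^2}\int_F\Big|\frac wf\Big|^2\frac{d\omega}{2\pi}+\frac{T\|w\|^2}{N^{36k+2}}. \tag{15}
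$$

*Step 1: The perturbed frequencies.* Let $|\omega-jh|\le h/2$. Each factor of $f$ other than the $j$th has modulus in $[1/(3k),3k]$. The same is true of the $j$th factor after division by $|\omega-jh|/h$. Thus $|\tilde f(\omega)|\ge|\omega-jh|/(\Lambda h)$, and $\tilde f$ changes sign at $jh$.

By the intermediate value theorem, this interval contains a smallest point $\omega_j'$ with $\tilde f(\omega_j')=\beta_j/R$. It satisfies

$$
|\omega_j'-\omega_j|\le h\Lambda N^2/R. \tag{16}
$$

*Step 2: Verification of (R1).* Let $\|w\|_{\Sigma_0}=1$, so that $\sum_l|w(z_l)|\le\sqrt{2k/R}$. Polynomial division gives

$$
w=fg+\ell,\qquad\ell=\sum_lw(z_l)\ell_l,\qquad\ell_l(z)=\prod_{l'\ne l}\frac{z-z_{l'}}{z_l-z_{l'}}.
$$

For $|\omega|\le(k+1)h$, each factor of $\ell_l$ has modulus at most $3k$ and $\omega$-derivative at most $2/h$ in modulus. Hence $|\tilde\ell_l|\le\Lambda$ and $|d\tilde\ell_l/d\omega|\le\Lambda/h$ there. By (16),

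$$
|\mathcal E_j(\ell)|\le(N^2\Lambda^2+N^2\Lambda)\sqrt{2k/R}=o(N^{-2}).
$$

On $F$ we have $|z-z_l|\ge|\omega|/\pi$, and so

$$
\Big|\frac{\ell_l}f\Big|=\frac{|1-z_l|}{|z-z_l|}\prod_{l'\ne l}\frac{|1-z_{l'}|}{|z_l-z_{l'}|}\le\frac{\Lambda\pi kh}{|\omega|}.
$$

The norm of $\ell_l/f$ in $L^2(F,d\omega/2\pi)$ is therefore at most $\Lambda/\sqrt T$. By (15), the norm of $g=w/f-\ell/f$ in this space is at most $(N+1)/\sqrt T$.

Since $|g|^2\le T\|g\|^2$ on the circle, the complement of $F$ carries at most half of $\|g\|^2=\int|g|^2d\omega/2\pi$. Thus $\|g\|\le2N/\sqrt T$. Using $R\tilde f(\omega_j')=\beta_j$, $\tilde f(\omega_j)=0$ and $f(1)=1$, we obtain

$$
|\mathcal E_j(fg)|=|\beta_j|\,|g(e^{i\omega_j'})-g(1)|\le N^2\cdot2kh\cdot T^{3/2}\|g\|\le4N^{-3}.
$$

This proves (R1).

*Step 3: The oracle variance.* Define $f_\beta$ in the same way as $f$, with zeros $e^{\pm i\omega_j'}$. Let $b=1+\lfloor T/(12k)\rfloor$ and $w=f_\beta u_b^{2k+1}$. Then $w(1)=1$, $\tilde w(\omega_j')=0$ for all $j$, and $\deg w\le2k+T/4<L$. It remains to show that the last three terms of (15) tend to zero.

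By (16), $|w(z_j)|\le\Lambda^2N^2/R$. The second term is therefore at most $2k\Lambda^4N^4/R\to0$.

On $F$, each factor of $f_\beta/f$ has modulus $1+O(\Lambda N^2/R)$, so $|f_\beta/f|\le2$. Since $\|u_b\|^2=1/b\le12k/T$, the third term is at most $48/N$.

On the whole circle, each factor of $f_\beta$ has modulus at most $1+2|z-1|/h$. Also $|u_b|\le1$ and $|u_b(z)(z-1)|\le2/b$. Hence

$$
|f_\beta u_b^{2k}|\le\{1+4/(bh)\}^{2k}\le N^{18k}.
$$

It follows that $\|w\|^2\le N^{36k}/b$, and the fourth term is at most $12/N$. Thus $v_L(\Sigma_\beta)\le1+o(1)$ uniformly in $\beta$.

*Step 4: The condition number.* The smallest eigenvalue of $\Sigma_\beta$ is at least $TN^{-36k-2}$. Because $|w(z)|^2\le T\|w\|^2$ for every $w$ and $|f|\ge1$ on $F$, the largest is at most $2kR^2T$. Their ratio is at most

$$
2k(3k)^{24k}N^{36k+2}\le N^{64k}\le\kappa.
$$

This proves (R2), and Lemma 9 gives case (i).

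#### Construction for case (ii)

Set $c=(T-1)/2$, $R=N^{12}$ and $\omega_j=2\pi j/T$. Write $w=w(1)\mathbf 1/T+w^\perp$, and define the Toeplitz matrix $\Sigma_0$ by

$$
\|w\|_{\Sigma_0}^2=w(1)^2+RT\|w^\perp\|^2.
$$

The function $\tilde u_T(\omega)=\sin(T\omega/2)/\{T\sin(\omega/2)\}$ changes sign at $\omega_j$. For $|\omega-\omega_j|\le\pi/T$, its modulus is at least $T|\omega-\omega_j|/(10N)$. This interval therefore contains a smallest $\omega_j'$ with $\tilde u_T(\omega_j')=\beta_j/R$, and $T|\omega_j'-\omega_j|\le10N^3/R$.

Since $\mathcal E_j(\mathbf 1/T)=0$,

$$
|\mathcal E_j(w)|\le R|\omega_j'-\omega_j|\,T^{3/2}\|w^\perp\|\le10N^{-3}\|w\|_{\Sigma_0}.
$$

This proves (R1).

For (R2), take $w=\mathbf 1/T-y$, where

$$
y_t=\frac2{RT}\sum_j\beta_j\cos((t-c)\omega_j).
$$

Fourier orthogonality gives $y(1)=0$, $\tilde y(\omega_j)=\beta_j/R$ and $T\|y\|^2\le2N^5/R^2$. Hence

$$
|\tilde w(\omega_j')|^2=|\tilde y(\omega_j)-\tilde y(\omega_j')|^2\le200N^{11}/R^4.
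$$

It follows that

$$
v_T(\Sigma_\beta)\le1+2N^5/R+200N^{12}/R^2=1+o(1).
$$

The eigenvalues of $\Sigma_\beta$ lie between $T$ and $T(R+kR^2)\le TN^{25}$. This proves (R2), and Lemma 9 gives case (ii). ∎

### A.6 Proof of Corollary 6

For (a), put $\epsilon_N=N^{-1}\min\{T,\log\kappa/\log N\}$. If $\epsilon_N\to0$, choose

$$
n=\lceil N\max\{\sqrt{\epsilon_N},\,1/\log N\}\rceil.
$$

Then $n=o(N)$ and $\log(n\delta)\ge\{1-a-o(1)\}\log N$. Along the indices where the minimum defining $\epsilon_N$ is $T$, Theorem 3(b) applies. Along the remaining indices, (6) holds and Theorem 3(c) applies. Proposition 1(ii) and Theorem 2 hold along every sequence of laws in $\mathcal G(T,\kappa)$, so the conclusion is uniform. The same choice of $n$ with $\epsilon_N=\log\kappa/(N\log N)$ proves the first claim of Remark 1.

If $\epsilon_N\not\to0$, then $\epsilon_N\ge64\gamma$ along a subsequence for some $\gamma\in(0,1)$. Theorem 5(i) then rules out attainability.

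For (b), if $N\delta\to\infty$, then $n=\lceil\sqrt{N/\delta}\rceil$ is $o(N)$ and satisfies (6). Otherwise $N\delta\le C$ along a subsequence for some $C\ge1$. Taking $T=\lfloor N/(2C)\rfloor$ gives $L=T$ there, and Theorem 5(ii) applies with $\gamma=1/(256C)$. ∎
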